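\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\W}{\mathbb W}
\newcommand{\comb}{\mathit{comb}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Lin}{L_{\mathrm{in}}}
\newcommand{\Lout}{L_{\mathrm{out}}}

\title{Verifying Graph Neural Networks with Wraparound Arithmetic\\ is coNP-complete, and Decidable at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the verification of quantized Graph Neural Networks (GNNs) whose sums wrap around on overflow, as two's complement integers do. With saturating arithmetic, verification is known to be PSPACE-complete, and coNEXPTIME-complete once global readout is added. We show that with wraparound it is coNP-complete over all graphs, for any depth and bit-width, with or without readout, and whether or not the graphs are directed. We also show that it is decidable for every architecture built from sums and pointwise operations, including higher-order GNNs. This general problem is coNEXPTIME-complete, and coNP-complete when order, depth and bit-width are fixed, whereas it is undecidable with saturating or floating-point arithmetic. Finally, we classify all finite arithmetics for GNNs without readout: verification is coNP-complete if addition is reversible and PSPACE-complete otherwise.
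\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) run in fixed-width arithmetic, and every such arithmetic has to deal with sums that grow too large. It may saturate at an extreme value, or it may \emph{wrap around}. Ordinary integer addition on a processor wraps around. Wraparound is also used on purpose in low-precision inference \cite{wrapnet}, and it is built into secure inference over $\mathbb Z/2^{64}\mathbb Z$ \cite{crypten}. A guarantee about such a network has to take overflows into account.

\begin{example}\label{ex:bank}
A bank scores the accounts of a payment network with a GNN $N$ that uses 32-bit integer accumulators. An auditor may ask for guarantees such as:
\begin{enumerate}
\item[A] ``An account that moves more than a million euros a day gets a high score, whatever the rest of the network looks like.''
\item[B] ``The optimized network $N'$ produced by the compiler gives every account the same score as $N$.''
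\end{enumerate}
Both statements range over infinitely many graphs. If $N$ is to notice money that moves in a triangle, plain message passing is not enough, and the auditor faces the same questions for a higher-order GNN.
\end{example}

S\"alzer, Schwarzentruber and Troquard \cite{sst} formalized such questions as the linear-constrained validity problem (LVP) and proved it PSPACE-complete for quantized GNNs. Chernobrovkin et al.\ \cite{csst} added global readout and obtained coNEXPTIME-completeness. These results suggest that quantization makes verification decidable, but leaves it much harder than for feedforward neural networks (FNNs), where it is coNP-complete \cite{als}. They also stop at message passing. Higher-order GNNs can simulate three-variable logic, so one expects undecidability there.

The lower bound of \cite{sst} is proved in two cases: the out-degree is at most $2$, or the arithmetic saturates. The second case expressly rules out modular behaviour, and \cite{csst} rules it out too. We settle the remaining case, wraparound on unrestricted graphs, and find that both expectations fail. Our contributions are the following (see Table~\ref{tab}).
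\begin{itemize}
\item We consider \emph{tensor programs}, which cover sum-based GNNs of every order (Section~\ref{sec:programs}). With wraparound, every counterexample contains an induced subgraph of bounded size that is again a counterexample. So LVP is decidable for all these architectures, over all graphs and over every decidable hereditary class (Section~\ref{sec:induced}).
\item For message passing with readout we compress every counterexample to polynomial size. So LVP is coNP-complete, as for FNNs, even though depth and bit-width are part of the input (Section~\ref{sec:weighted}).
\item We give matching lower bounds and two dichotomies (Section~\ref{sec:lower}). One of them determines, for every finite arithmetic, whether the problem of \cite{sst} with unbounded degree is coNP-complete or PSPACE-complete.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Networks & Wraparound & Saturating\\
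\midrule
GNNs without readout & coNP-complete (Thm.~\ref{th:conp}) & PSPACE-complete \cite{sst}\\
GNNs with readout & coNP-complete (Thm.~\ref{th:conp}) & coNEXPTIME-complete \cite{csst}\\
Programs with $n,k,L$ fixed & coNP-complete (Cor.~\ref{cor:upper}) & undecidable for $k=L=3$ (Thm.~\ref{th:undec})\\
Programs & coNEXPTIME-complete (Thm.~\ref{th:nexp}) & undecidable (Thm.~\ref{th:undec})\\
\bottomrule
\end{tabular}
\caption{Complexity of LVP over all directed graphs. Here $n$ is the bit-width, $k$ the order and $L$ the depth. The wraparound column also holds for undirected graphs.}
\label{tab}
\end{table}

\section{Fundamentals}

\paragraph{Fixed-width Arithmetic}
An \emph{arithmetic} is a finite set $\K$ with distinct elements $0$ and $1$ and an addition $+$ for which $0$ is neutral. Saturating integers are an example. So are floating-point numbers, once the two zeros are identified and all NaNs are identified. The \emph{wraparound arithmetic} on $n\ge1$ bits is $\W_n=\mathbb Z/2^n\mathbb Z$. This is the addition of two's complement fixed-point numbers, wherever the point is placed.

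We use $+$ only for sums over vertices. All other operations are given by Boolean circuits on the binary encodings of numbers. They may therefore round, rescale, saturate, or apply any activation function computable in polynomial time. Narrow features with wide accumulators are covered by taking $n$ to be the width of the accumulator.

\paragraph{Graphs}
A graph is a triple $G=(V,E,\ell)$ with $V$ finite and non-empty, $E\subseteq V\times V$ and $\ell:V\to\K^m$. It is \emph{undirected} if $E$ is symmetric and irreflexive. We write $G[U]$ for the subgraph induced by $U\subseteq V$. A class of graphs is \emph{hereditary} if it is closed under isomorphisms and induced subgraphs. A \emph{pointed graph} $(G,v)$ has a distinguished vertex $v$.

If $+$ is not associative and commutative, each vertex lists its successors in some order, which is part of the graph, and sums are taken from left to right starting at $0$. This is how the tableau of \cite{sst} adds. Sums over $V$ follow a given order of $V$.

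\paragraph{Graph Neural Networks}
A GNN $N$ is a sequence of circuits $\comb_1,\dots,\comb_L$. It computes the \emph{states} $x^0_u=\ell(u)$ and
\[
x^{i}_u=\comb_i\Big(x^{i-1}_u,\ \sum_{w:(u,w)\in E}x^{i-1}_w,\ \sum_{w\in V}x^{i-1}_w\Big),
\]
which are vectors over $\K$, added coordinatewise. The output is $N(G,v)=x^L_v$. The third argument is the \emph{readout}, and $N$ is \emph{local} if it does not use it. We write $D$ for the sum of the dimensions of $x^0,\dots,x^{L-1}$.

\begin{definition}[LVP \cite{sst}]
An instance consists of a network $N$, a constraint $\Lin$ on labels and a constraint $\Lout$ on outputs. For wraparound arithmetic it also contains $n$ in unary, unless we say that $n$ is fixed. A \emph{counterexample} is a pointed graph $(G,v)$ such that $\ell(v)$ satisfies $\Lin$ and $N(G,v)$ violates $\Lout$. The problem asks whether there is no counterexample. In LVP \emph{over a class} $\mathcal C$, only graphs in $\mathcal C$ are considered.
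\end{definition}

Our upper bounds allow $\Lin$ and $\Lout$ to be arbitrary circuits. Our lower bounds use no input constraint and the output constraint $y_1=0$. Both guarantees of Example~\ref{ex:bank} are LVP instances; for B, run $N$ and $N'$ side by side. We impose no degree bound unless we say so.

\begin{remark}
For fixed $\K$, our lower bounds also hold with FNNs in place of circuits, provided that FNNs can compute every function $\K^2\to\K$: replace the circuits gate by gate. ReLU networks with integer weights over $\W_n$, $n\ge3$, have this property. Indeed, let $h=2^{n-1}$, read numbers in $[-h,h-1]$, and put
\[
\Delta(x)=\relu(x+1)-2\relu(x)+\relu(x-1).
\]
Then $\Delta(0)=1$, $\Delta(h-1)=-h$, $\Delta(-h)=h-1$, and $\Delta$ vanishes elsewhere. Hence $\relu(2\Delta(x)-1)$ is the indicator $[x=0]$. Every binary function is a linear combination of the functions $\relu([x-c=0]+[x'-c'=0]-1)$.
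\end{remark}

\section{Tensor Programs}\label{sec:programs}

To treat many architectures at once, we use a quantized form of the tensor language of Geerts and Reutter \cite{geerts}.

\subsection{Syntax}

A \emph{program} $P$ is a sequence of instructions. Each defines a \emph{tensor} $T$ of some arity $j\geq0$, possibly from earlier tensors, in one of three ways.
\begin{itemize}
\item \emph{Input:} $T(u):=\ell_i(u)$, or $T(u,w):=[(u,w)\in E]$, or $T(u,w):=[u=w]$.
\item \emph{Pointwise:} $T(u_1,\dots,u_j):=f(T_1(\bar u_1),\dots,T_r(\bar u_r))$. Here $f$ is a circuit, and each $\bar u_i$ is a tuple of variables among $u_1,\dots,u_j$, with repetitions allowed.
\item \emph{Sum:} $T(\bar u):=\sum_{w}T'(\bar u,w)$.
\end{itemize}
Some tensors of arity $1$ are marked as outputs. An input tensor has \emph{rank} $0$. A pointwise tensor has the largest rank of its arguments, or $0$ if it has none. A sum has the rank of $T'$ plus one. The \emph{depth} of $P$ is the largest rank, and its \emph{order} is the largest arity.

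\subsection{Semantics}

On a graph $G$, a tensor of arity $j$ denotes the evident function $V^j\to\K$, with sums ranging over $V$. We write $P(G,v)$ for the vector of output values at $v$. LVP for programs is defined as for GNNs.

\begin{example}
A GNN with $L$ layers is a program of order $2$ and depth $L$: to sum over successors, replace the summand by $0$ when $(u,w)\notin E$. Order $2$ also allows messages that depend on both endpoints. It thus covers the attention of graph transformers, when this is computed as a quotient of two sums. Mean aggregation is a quotient of two sums as well. The matrix product $\sum_w T(u,w)\times T'(w,u')$ used by provably powerful graph networks \cite{maron} has order $3$, as do subgraph GNNs with one subgraph per vertex \cite{esan}. The $k$-GNNs of \cite{morris} have order $k+1$. Aggregation by maximum is not covered.
\end{example}

\section{Small Counterexamples for Tensor Programs}\label{sec:induced}

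\begin{theorem}\label{th:induced}
Let $P$ be a program over $\W_n$ of order $k$ and depth $L$, with $\sigma\ge1$ sum instructions, and let $B=\sigma k^k2^n$. For every pointed graph $(G,v)$ there is a set $U\ni v$ of at most $B^L$ vertices such that $P(G[U],v)=P(G,v)$.
\end{theorem}

The idea is to view the output as a function of the set of vertices that we keep, and to show that this function has low degree. Every function $\{0,1\}^I\to\{0,1\}$ is given by a unique multilinear polynomial over $\mathbb F_2$, and its \emph{degree} is the degree of that polynomial. The degree of a product is at most the sum of the degrees. We need a standard fact about carries (see, e.g., \cite{beigel}). Bits are numbered from $0$, starting at the least significant one.

\begin{lemma}\label{lem:carry}
Let $a_1,\dots,a_s:\{0,1\}^I\to\W_n$ be functions all of whose bits have degree at most $d$. Then bit $j$ of $a_1+\dots+a_s$ has degree at most $2^jd$, whatever the value of $s$.
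\end{lemma}

\begin{proof}
Form a list that contains $2^i$ copies of bit $i$ of $a_t$, for all $i$ and $t$. The number $S$ of ones in the list is the sum of the $a_t$ as unsigned integers. By Lucas' theorem, bit $j$ of $S$ is $\binom{S}{2^j}\bmod 2$. This is the elementary symmetric polynomial of degree $2^j$ in the entries of the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:induced}]
For $z\in\{0,1\}^{V\setminus\{v\}}$ put $z_v=1$ and $U_z=\{w\mid z_w=1\}$. Define $T^z(\bar u)$, for every tensor $T$ and every tuple $\bar u$ over $V$, by running $P$ on $G$ with each sum instruction replaced by
\[
T^z(\bar u):=\sum_{w\in V}z_w\cdot T'^z(\bar u,w).
\]
By induction on the instructions, if $\bar u$ is a tuple over $U_z$, then $T^z(\bar u)$ is the value of $T(\bar u)$ in $G[U_z]$.

\medskip\noindent\emph{Claim.} Let $X\subseteq V$ with $|X|\le k$. Consider the values $T^z(\bar u)$ with $T$ of rank at most $r$ and $\bar u$ a tuple over $X$. Every Boolean function of these values has degree less than $B^r$ in $z$.

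\medskip
For $r=0$ the values do not depend on $z$. Let $r\ge1$. Input tensors do not depend on $z$, and a pointwise instruction at a tuple over $X$ only reads tuples over $X$. So all the values considered are determined by the values of the \emph{sum} tensors of rank at most $r$ at tuples over $X$. There are at most $\sigma k^k$ of these.

Take one of them, $\sum_wz_w\cdot T'^z(\bar u,w)$. The tensor $T'$ has rank at most $r-1$, and $(\bar u,w)$ has at most $k$ entries. By induction, each bit of $T'^z(\bar u,w)$ has degree less than $B^{r-1}$. So each bit of each summand has degree at most $B^{r-1}$. By Lemma~\ref{lem:carry}, bit $j$ of the sum has degree at most $2^jB^{r-1}$. A Boolean function of the bits of all these sums is a multilinear polynomial in those bits. Its degree in $z$ is therefore at most
\[
\sigma k^k\sum_{j<n}2^jB^{r-1}=\sigma k^k(2^n-1)B^{r-1}<B^r .
\]
This proves the claim.

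Let $F(z)=1$ if $P(G[U_z],v)=P(G,v)$, and $F(z)=0$ otherwise. By the claim with $X=\{v\}$, the degree of $F$ is less than $B^L$. Also $F$ is not zero, since $F(1,\dots,1)=1$. Among the monomials of $F$, choose one whose set of variables is minimal under inclusion. Let $z$ be the indicator vector of that set. No other monomial of $F$ evaluates to $1$ at $z$, so $F(z)=1$. Moreover $|U_z|\le B^L$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $\mathcal C$ be a hereditary class, and consider LVP over $\mathcal C$ for programs with wraparound arithmetic.
\begin{enumerate}
\item If $\mathcal C$ is decidable, the problem is decidable.
\item If membership in $\mathcal C$ is in NP, the problem is in coNEXPTIME.
\item If moreover $n$, $k$ and $L$ are fixed, it is in coNP.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $\sigma\ge1$. If $(G,v)$ is a counterexample in $\mathcal C$, so is the pointed graph $(G[U],v)$ of Theorem~\ref{th:induced}. It thus suffices to search among graphs with at most $B^L$ vertices. On such a graph each tensor has at most $B^{kL}$ entries. This number is singly exponential in the size of the instance, and polynomial when $n$, $k$ and $L$ are fixed.
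\end{proof}

The corollary applies to all graphs, to undirected graphs, to planar graphs, and to graphs of degree at most $4$ with one-hot labels, as used for molecules. Over each of these classes the bound in item~3 is tight, since one pointwise instruction can evaluate a Boolean formula on the label of $v$.

\section{Polynomial Counterexamples for GNNs}\label{sec:weighted}

For GNNs, the bound $B^L$ is exponential in the depth and in the bit-width. We now remove both exponentials. To do so we give up induced subgraphs and build a new graph.

\begin{theorem}\label{th:conp}
LVP for GNNs with wraparound arithmetic is coNP-complete. This holds with or without readout, over all graphs or over undirected graphs, and with $n$ fixed or part of the input.
\end{theorem}

Throughout this section $q=2^n$, and products are taken in the ring $\mathbb Z/q\mathbb Z$.

\subsection{Weighted Graphs}

\begin{definition}
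A \emph{weighted graph} $H=(V,\mu,C,\ell)$ has vertex weights $\mu:V\to\W_n$, edge weights $C:V\times V\to\W_n$ and labels $\ell$. It is \emph{undirected} if $C$ is symmetric and every $C(u,u)$ is even. A GNN is run on $H$ by
\[
x^i_u=\comb_i\Big(x^{i-1}_u,\ \sum_{w\in V}C(u,w)\mu(w)\,x^{i-1}_w,\ \sum_{w\in V}\mu(w)\,x^{i-1}_w\Big).
\]
\end{definition}

Every weighted graph describes an ordinary one.

\begin{lemma}\label{lem:expand}
For every weighted graph $H$ with $p$ vertices there are a graph $G$ with at most $pq(q+1)$ vertices and a surjection $\pi$ from the vertices of $G$ to those of $H$ such that every GNN has the same states at $u$ and at $\pi(u)$. If $H$ is undirected, so is $G$.
\end{lemma}

\begin{proof}
Represent each $\mu(u)$ by an integer in $\{1,\dots,q\}$ and each $C(u,w)$ by an integer in $\{0,\dots,q-1\}$. Let $Z=\mathbb Z/(q+1)\mathbb Z$, and choose sets $\Delta(u,w)\subseteq Z\setminus\{0\}$ of size $C(u,w)$. If $H$ is undirected, choose them so that $\Delta(w,u)=-\Delta(u,w)$. This is possible for $u=w$ because $C(u,u)$ is even and $Z\setminus\{0\}$ splits into $q/2$ pairs $\{i,-i\}$.

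The vertices of $G$ are the triples $(u,\alpha,i)$ with $1\le\alpha\le\mu(u)$ and $i\in Z$. Such a vertex has label $\ell(u)$ and is mapped to $u$ by $\pi$. There is an edge from $(u,\alpha,i)$ to $(w,\beta,j)$ iff $j-i\in\Delta(u,w)$. Then $G$ has no loops, and its edge relation is symmetric in the undirected case.

Each vertex of $\pi^{-1}(u)$ has exactly $C(u,w)\mu(w)$ successors in $\pi^{-1}(w)$. Also $|\pi^{-1}(w)|=\mu(w)(q+1)\equiv\mu(w)\pmod q$. The states therefore agree, by induction on the layers.
\end{proof}

\subsection{Upper Bound}

We will use twice the following observation.
\begin{quote}
$(\ast)$ Every $X\subseteq\W_n^d$ has a subset of at most $nd$ elements that generates the same subgroup as $X$.
\end{quote}
Indeed, $\W_n^d$ has $2^{nd}$ elements, and adding a generator from outside a subgroup at least doubles its size.

\begin{lemma}\label{lem:compress}
For every GNN $N$ over $\W_n$ and every pointed graph $(G,v)$, there is a weighted graph $H$ with at most $2nD+1$ vertices, one of which has label $\ell(v)$ and output $N(G,v)$. If $G$ is undirected, there is an undirected such $H$ with $O(n^3D^2)$ vertices.
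\end{lemma}

\begin{proof}
Run $N$ on $G=(V,E,\ell)$. Define the \emph{history} of $u\in V$ as $h(u)=(x^0_u,\dots,x^{L-1}_u)\in\W_n^D$, and put
\[
y(u)=\sum_{w:(u,w)\in E}h(w),\qquad r=\sum_{u\in V}h(u).
\]
Each vertex $u$ of $H$ will be a \emph{copy} of a vertex $\rho(u)\in V$ and carry its label. We will ensure that
\begin{align}
\sum_{w}C(u,w)\mu(w)\,h(\rho(w))&=y(\rho(u))\quad\text{for every vertex $u$ of $H$},\label{eq:local}\\
\sum_w\mu(w)\,h(\rho(w))&=r.\label{eq:global}
\end{align}
These conditions imply that each copy has the same states as its original. Indeed, suppose this holds at layer $i<L$. Then the blocks of \eqref{eq:local} and \eqref{eq:global} that belong to layer $i$ say that $\comb_{i+1}$ receives the same arguments at $u$ as at $\rho(u)$. So it suffices to satisfy \eqref{eq:local} and \eqref{eq:global} and to include a copy of $v$.

By $(\ast)$, there are vertices $g_1,\dots,g_t$ with $t\le nD$ whose histories generate all histories. For each $u\in V$ fix coefficients $c_j(u)$ with $h(u)=\sum_jc_j(u)h(g_j)$, and put $a_j(u)=\sum_{w:(u,w)\in E}c_j(w)$. Then
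\begin{equation}\label{eq:coords}
y(u)=\sum_ja_j(u)\,h(g_j).
\end{equation}
In both cases below, $H$ contains two copies $g_j^+$ and $g_j^-$ of each $g_j$.

\paragraph{General case.}
Add a copy of $v$ of weight $0$. Let $\mu(g_j^+)=1$ and $\mu(g_j^-)=\sum_{u\in V}c_j(u)-1$. Let $C(u,g_j^+)=a_j(\rho(u))$ for every vertex $u$ of $H$, and let all other edge weights be $0$. Then \eqref{eq:local} is \eqref{eq:coords}, and \eqref{eq:global} holds by the choice of $\mu$.

\paragraph{Undirected case.}
An edge that supplies a message to one endpoint now also disturbs the other. We use the symmetry of $G$ to cancel these disturbances. Put
\[
A_{ij}=a_j(g_i),\qquad M_{ij}=\sum_{u\in V}a_i(u)c_j(u)=\sum_{(u,w)\in E}c_j(u)c_i(w).
\]
Since $E$ is symmetric, $M_{ij}=M_{ji}$. Since $E$ is also irreflexive, each $M_{ii}$ is even.

Apply $(\ast)$ to the vectors
\[
\Phi(u)=\big((c_j(u))_j,\ (a_i(u)c_j(u))_{i,j}\big)\in\W_n^{t+t^2},\qquad u\in V.
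\]
We get a set $S\subseteq V$ of at most $n(t+t^2)$ vertices and weights $\mu(s)$ such that $\sum_{s\in S}\mu(s)\Phi(s)=\sum_{u\in V}\Phi(u)$. If $v\notin S$, add it with weight $0$. Multiplying the coordinates of this equation by $h(g_j)$ and summing over $j$ gives
\begin{equation}\label{eq:moments}
\sum_{s\in S}\mu(s)h(s)=r,\qquad\sum_{s\in S}a_i(s)\mu(s)h(s)=\sum_jM_{ij}h(g_j).
\end{equation}

The vertices of $H$ are one copy of each $s\in S$, with weight $\mu(s)$, together with the $g_j^+$, of weight $1$, and the $g_j^-$, of weight $-1$. The edge weights are
\begin{align*}
C(s,g_i^+)&=a_i(s), & C(g_i^+,g_j^+)&=-M_{ij},\\
C(g_i^+,g_j^-)&=-A_{ij}, & C(g_i^-,g_j^-)&=-A_{ij}-A_{ji},
\end{align*}
extended symmetrically, and $0$ elsewhere. The diagonal weights are $0$, $-M_{ii}$ and $-2A_{ii}$, all of which are even. So $H$ is undirected.

The contributions of $g_j^+$ and $g_j^-$ to \eqref{eq:global} cancel, so \eqref{eq:global} follows from \eqref{eq:moments}. It remains to compute the left-hand side of \eqref{eq:local}.
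\begin{itemize}
\item At $s\in S$ it is $\sum_ia_i(s)h(g_i)=y(s)$.
\item At $g_i^+$, by \eqref{eq:moments}, it is $\sum_j(M_{ij}-M_{ij}+A_{ij})h(g_j)=y(g_i)$. The three terms come from $S$, from $g_j^+$ and from $g_j^-$.
\item At $g_i^-$ it is $\sum_j(-A_{ji}+(A_{ij}+A_{ji}))h(g_j)=y(g_i)$. The two terms come from $g_j^+$ and from $g_j^-$.
\end{itemize}
Finally, $H$ has at most $n(t+t^2)+1+2t=O(n^3D^2)$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conp}]
By Lemmas~\ref{lem:expand} and~\ref{lem:compress}, an instance has a counterexample iff it has a weighted counterexample with $O(n^3D^2)$ vertices. The same holds for undirected counterexamples. Such a weighted graph can be guessed, and $N$ can be run on it, in polynomial time. For hardness, let a one-layer local GNN output the value of a Boolean formula on the bits $[\ell_j(v)\ne0]$. The instance with $\Lout$ equal to $y_1=0$ is valid iff the formula is unsatisfiable.
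\end{proof}

One satisfiability query of polynomial size thus verifies a GNN on all graphs. For fixed $n$, Lemma~\ref{lem:expand} even gives an ordinary counterexample of polynomial size.

\begin{remark}
In the general case of Lemma~\ref{lem:compress}, the graph produced by Lemma~\ref{lem:expand} has out-degree at most $t(q-1)$. So, on directed graphs, Theorem~\ref{th:conp} remains true under any out-degree bound $\delta\ge nD2^n$. For $\delta=2$ the problem is PSPACE-hard \cite{sst}. Small degree bounds thus make verification harder, unless NP equals PSPACE.
\end{remark}

\subsection{Usage Example}

Work over $\W_{32}$ and on undirected graphs. Let the first layer of $N$ set all states to $1$, and let the second sum them over neighbours. Let the third output the state of the vertex as $y_1$ and the readout as $y_2$. So $y_1$ is the degree of the vertex and $y_2$ is the sum of all degrees, both modulo $2^{32}$.

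The constraint $y_1\ge0$, read on signed numbers, is not valid. Every ordinary counterexample has more than $2^{31}$ vertices. A weighted counterexample needs only two vertices of weight $1$, joined by an edge of weight $2^{31}$.

The constraint ``$y_2$ is even'' is valid, by the handshake lemma. On a weighted graph, $y_2=\sum_{u,w}\mu(u)C(u,w)\mu(w)$. This shows why undirected weighted graphs need an even diagonal as well as symmetry.

\section{Lower Bounds and Dichotomies}\label{sec:lower}

\subsection{Programs with Wraparound}

Theorem~\ref{th:conp} does not extend to messages that depend on both sender and receiver, as in global attention.

\begin{theorem}\label{th:nexp}
LVP for programs with wraparound arithmetic is coNEXPTIME-complete. Hardness holds for programs of order $2$ that ignore the edges, in each of the following cases: (a) $n\ge1$ is fixed; (b) the depth is $2$.
\end{theorem}

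\begin{proof}
Membership is Corollary~\ref{cor:upper}. For hardness we use succinct 3SAT, which is NEXPTIME-complete \cite{py}. An instance is a circuit that maps each clause index $c\in\{0,1\}^m$ to three literals, whose variables have indices $\mathit{var}_1(c),\mathit{var}_2(c),\mathit{var}_3(c)\in\{0,1\}^m$. We build a program that outputs $1$ on some pointed graph if the formula is satisfiable, and always outputs $0$ otherwise.

Labels have $m+1$ features, whose lowest bits give each vertex an address $\mathit{ad}(u)\in\{0,1\}^m$ and a bit $b(u)$. Any graph defines an assignment $\beta$: let $\beta(i)$ be the parity of the number of vertices with address $i$ and bit $1$. For $j=1,2,3$, the lowest bit of
\[
\sum_w[\mathit{ad}(w)=\mathit{var}_j(\mathit{ad}(u))]\cdot b(w)
\]
is $\beta(\mathit{var}_j(\mathit{ad}(u)))$. So there is a tensor $g_0$ of rank $1$ with $g_0(u)=[\beta\text{ satisfies clause }\mathit{ad}(u)]$. It remains to check that all clauses are satisfied. We cannot test the absence of a bad vertex, so we test the presence of good ones.

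\paragraph{Proof for (a).}
Write $c[i\leftarrow e]$ for $c$ with position $i$ set to $e$. For $i=1,\dots,m$, let $g_i(u)=1$ if
\[
\sum_w\big[\mathit{ad}(w)=\mathit{ad}(u)[i\leftarrow e]\big]\cdot g_{i-1}(w)
\]
is odd for both $e=0$ and $e=1$, and let $g_i(u)=0$ otherwise. The output is $g_m$. An odd sum has a non-zero summand. By induction, $g_i(u)=1$ therefore implies that $\beta$ satisfies every clause whose index agrees with $\mathit{ad}(u)$ outside the first $i$ positions. So output $1$ implies that $\beta$ satisfies the formula. Conversely, take one vertex for each address, with bits given by a satisfying assignment. Then every $g_i$ is constantly $1$.

\paragraph{Proof for (b).}
Take $n=m+1$ and $\nu(u)=\sum_w[\mathit{ad}(w)=\mathit{ad}(u)]$. Let $f(u)$ be the inverse of $\nu(u)$ modulo $2^n$ if $\nu(u)$ is odd and $g_0(u)=1$, and $0$ otherwise. The vertices with address $c$ together contribute $1$ to $\sum_uf(u)$ if their number is odd and $\beta$ satisfies clause $c$. Otherwise they contribute $0$. As $2^m<2^n$, the sum equals $2^m$ iff every address contributes $1$. Output $[\sum_uf(u)=2^m]$. Output $1$ implies that $\beta$ satisfies the formula, and the graph used in (a) gives the converse.
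\end{proof}

\subsection{Programs without Wraparound}

The following consequence of the classical decision problem shows that Corollary~\ref{cor:upper} depends on wraparound, and not merely on $\K$ being finite.

\begin{theorem}\label{th:undec}
Suppose that $\K$ has an element $a$ such that none of $a$, $a+a$, $(a+a)+a,\dots$ is $0$. Then LVP is undecidable for programs over $\K$ of order $3$ and depth $3$. This applies to saturating and floating-point arithmetic, with $a=1$.
\end{theorem}

\begin{proof}
A sum of zeros and copies of $a$, in any order, is non-zero iff $a$ occurs in it. So one sum and two pointwise instructions express an existential or a universal quantifier. Finite satisfiability is undecidable for sentences $\forall x\exists y\forall z\,\psi$, where $\psi$ is quantifier-free and has one binary predicate and any number of unary predicates (the Kahr class \cite[Section~3.1]{bgg}). Read the binary predicate as $E$ and the unary ones as $\ell_i(u)\neq0$. The truth value of the sentence is then computed by a program of order $3$ and depth $3$.
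\end{proof}

\begin{corollary}
Let $\K$ have $2^n$ elements and an associative and commutative addition. LVP for programs over $\K$ is decidable if and only if $(\K,+)$ is a group.
\end{corollary}

\begin{proof}
If $(\K,+)$ is not a group, some $a$ has no inverse. Then no non-empty sum of copies of $a$ is $0$, and Theorem~\ref{th:undec} applies. If it is a group, it is a product of cyclic $2$-groups, each of which embeds in $\W_n$. Encode the elements of $\K$ as $n$-bit words, and replace each sum instruction by one sum over $\W_n$ for each factor, with pointwise conversions before and after. Corollary~\ref{cor:upper} then applies.
\end{proof}

\subsection{Local GNNs over Every Arithmetic}

We return to the setting of \cite{sst}: local GNNs on directed graphs, here with unbounded out-degree. Call $\K$ \emph{reversible} if $x\mapsto x+a$ is a bijection of $\K$ for every $a\in\K$. We assume neither associativity nor commutativity. Wraparound arithmetic is reversible; saturating and floating-point arithmetic are not.

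\begin{theorem}\label{th:dichotomy}
Fix an arithmetic $\K$. LVP for local GNNs over $\K$ is coNP-complete if $\K$ is reversible, and PSPACE-complete otherwise.
\end{theorem}

\begin{proof}
Let $P_i\subseteq\K^{D_i}$ be the set of tuples $(x^0_u,\dots,x^i_u)$ that occur at some vertex of some graph. Let $Y_i$ be the set of sums of finite lists of elements of $P_i$. The tuple $(x^0_u,\dots,x^{i+1}_u)$ is a polynomial-time function $F_i$ of the label of $u$ and of the sum $y\in Y_i$ of the tuples of its successors. Conversely, any label and any $y\in Y_i$ occur together: let a new vertex point into a disjoint union of suitable graphs. Hence
\[
P_0=\K^m,\qquad P_{i+1}=F_i(\K^m\times Y_i),
\]
and the existence of a counterexample is a polynomial-time condition on some element of $P_L$.

\paragraph{Membership in PSPACE.}
This is the argument of \cite{sst}. To generate an element of $P_{i+1}$ non-deterministically, generate elements of $P_i$ one after another and keep only their running sum. Then guess a label and apply $F_i$. The recursion has depth $L$, and Savitch's theorem applies.

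\paragraph{The reversible case.}
Each $p\in\K^{D_i}$ defines the permutation $(j,x)\mapsto(j,x+p_j)$ of $\{1,\dots,D_i\}\times\K$. For $X\subseteq\K^{D_i}$, let $\Gamma(X)$ be the group generated by the permutations of the elements of $X$. This group is finite, so it is also the monoid they generate. Thus $y$ is the sum of a list over $X$ iff some element of $\Gamma(X)$ maps $(j,0)$ to $(j,y_j)$ for all $j$. Given generators of a permutation group and two tuples of points, one can decide in polynomial time, with a stabilizer chain, whether some group element maps the first tuple to the second \cite{fhl}.

Since $|\Gamma(P_i)|\le(|\K|!)^{D_i}$, the doubling argument of $(\ast)$ gives $X_i\subseteq P_i$ with $\Gamma(X_i)=\Gamma(P_i)$ and $|X_i|\le D_i\log_2(|\K|!)$. Every element of $Y_i$ is then the sum of a list over $X_i$.

A certificate of invalidity consists of sets $X_0,\dots,X_{L-1}$ of this size and a set $X_L$ holding one tuple that satisfies $\Lin$ and violates $\Lout$. For each $p\in X_{i+1}$ it also gives a label and a vector $y$ that $F_i$ maps to $p$. The verifier checks this, and checks that $y$ is the sum of a list over $X_i$. If all checks succeed, then $X_i\subseteq P_i$ for all $i$ by induction, so there is a counterexample. If there is a counterexample, the sets chosen above give a certificate. So LVP is in coNP. Hardness is as in Theorem~\ref{th:conp}.

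\paragraph{The irreversible case.}
As $\K$ is finite, there are $a,b\in\K$ such that $x+a\ne b$ for all $x$. Note that $a\ne0$. We follow Ladner's encoding of quantified Boolean formulas by trees \cite{ladner}. The new step is to use $a$ and $b$ to inspect a single successor.

Let $Q_1p_1\dots Q_mp_m\,\chi$ be a quantified Boolean formula. Each vertex carries the assignment $s_j(u)=[\ell_j(u)\ne0]$ for $j\le m$. The first layer computes $g_m(u)=\chi(s(u))$. The next $m$ layers compute bits $g_{m-1},\dots,g_0$ as follows.

Suppose $g_i$ has been computed, and let $e\in\{0,1\}$. Call $w$ an \emph{$e$-witness} if $g_i(w)=1$ and $s_i(w)=e$. The layer that computes $g_i$ also fills a coordinate $R_e$, and coordinates $R_{e,j,c}$ for $j<i$ and $c\in\{0,1\}$:
\begin{itemize}
\item a vertex that is not an $e$-witness puts $0$ in all of them;
\item an $e$-witness $w$ puts $a$ in $R_e$, and in $R_{e,j,c}$ it puts $b$ if $s_j(w)=c$ and $a$ otherwise.
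\end{itemize}
A vertex $u$ \emph{passes test $e$} if the sum over its successors is non-zero in $R_e$ and equals $b$ in $R_{e,j,s_j(u)}$ for all $j<i$. We set $g_{i-1}(u)=1$ iff $u$ passes some test, when $Q_i=\exists$, or both tests, when $Q_i=\forall$.

Suppose that $u$ passes test $e$. The sum in $R_e$ is non-zero, so some successor is an $e$-witness. Let $w$ be the last one in the list of $u$. Later successors add $0$. If $s_j(w)\ne s_j(u)$ for some $j<i$, the sum in $R_{e,j,s_j(u)}$ has the form $x+a$, so it is not $b$. Hence $w$ agrees with $u$ on all positions below $i$. By downward induction on $i$, it follows that $g_i(u)=1$ implies that $Q_{i+1}p_{i+1}\dots Q_mp_m\,\chi$ is true under $s_1(u),\dots,s_i(u)$.

Conversely, take the complete binary tree of depth $m$, where the assignment of each vertex starts with its address in the tree. A vertex $u$ at depth $i-1$ has just one successor with $s_i=e$, and that successor agrees with $u$ below position $i$. So $u$ passes test $e$ iff that successor has $g_i=1$. By induction, $g_0$ at the root is the truth value of the formula.

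With output $g_0$ and constraint $y_1=0$, the instance is therefore valid iff the formula is false. The GNN has polynomial size, so LVP is PSPACE-hard.
\end{proof}

\section{Related Work}

The correspondence between GNNs and modal logics goes back to Barcel\'o et al.\ \cite{barcelo}; see \cite{survey} for a recent survey that also covers verification. For unquantized networks, S\"alzer and Lange \cite{sl} and Benedikt, Lu and Tan \cite{blt} prove undecidability results. In particular, verification with readout is undecidable on undirected graphs \cite{blt}. Local networks with truncated ReLU give PSPACE-complete problems \cite{nunn,blt}. The closest results to ours are the quantized ones \cite{sst,csst}. Theorem~\ref{th:dichotomy} identifies the property of the arithmetic on which the lower bound of \cite{sst} depends when the degree is unbounded. Theorem~\ref{th:conp} shows that the further cost of readout found in \cite{csst} disappears under wraparound.

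Decidable logics with counting mostly have two variables \cite{bkt,blpt}. The logic of \cite{bkt} has modular counting, so it gives decidability for wraparound programs of order $2$, but not our complexity bounds and not higher orders. Beyond message passing, Sch\"onherr et al.\ \cite{dhn} obtain decidability for deep homomorphism networks with max aggregation, and for connected ones on inputs of bounded degree. We know of no earlier decision procedure for sum-based networks of arbitrary order on unrestricted graphs.

Our algebraic tools are classical. Low-degree polynomials show that programs over nilpotent groups cannot compute large conjunctions \cite{bst}. They give small solutions to equations over such groups \cite{gr}, and they yield subgraphs with prescribed degrees modulo a prime \cite{afk}. Kolaitis and Kopparty \cite{kk} use polynomials in the edge indicators to study first-order logic with parity quantifiers on random graphs. Theorem~\ref{th:induced} applies the same method to vertex indicators. Keeping only generators of a set of reachable vectors, as in Lemma~\ref{lem:compress}, is familiar from equivalence tests for tree automata \cite{seidl}. In our case the map from one layer to the next is an arbitrary circuit, and undirected edges add the quadratic conditions \eqref{eq:moments}.

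\section{Conclusion and Perspectives}

The complexity of verifying a quantized GNN depends on how its accumulator overflows. With wraparound, message passing is no harder to verify than a feedforward network, and sum-based architectures of every order can be verified. Without reversible addition, local GNNs are PSPACE-complete, and saturation already makes order $3$ undecidable.

These results concern networks as they are executed, overflows included. They do not decide properties of the unquantized network, nor properties restricted to runs without overflow. Wraparound also has a price in expressivity. No program over $\W_n$ can tell, on all graphs, whether some vertex carries a given label: a disjunction of $s$ variables has degree $s$, which for large $s$ contradicts the claim in the proof of Theorem~\ref{th:induced}.

Two questions remain. The proof of Theorem~\ref{th:induced} uses that the modulus is a prime power, and we do not know whether LVP for programs over $\mathbb Z/6\mathbb Z$ is decidable. On the practical side, Lemma~\ref{lem:compress} yields a complete bit-vector encoding whose size is polynomial in $n$. We have not implemented it, and it would be interesting to see how far current solvers can take it.

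\end{document}
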